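# The Wiring Cost of a Single-Stage Entanglement Generation Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) lets many quantum network nodes share a pool of resources, such as heralding stations. Existing models allow every node to reach every resource. We ask how many of these connections can be removed, in exchange for spare resources, without giving up any admissible demand. We consider a single-stage switch with $N$ nodes, any two of which may request entanglement. The total demand is at most the capacity of $K$ resources, and the demand of each node is at most that of $b\le K$ resources. For $Nb\ge4K$ and every number of spares, we determine the minimum number of connections up to an absolute constant factor. For $b=1$ and a fixed percentage of spares, the optimum is of order $\min\{K,\sqrt{K\log N}\}$ connections per node, against order $K$ with no spares. For $b=1$ and $\log N=o(K)$, reducing the wiring by a large constant factor takes $\Theta(\log(N/K)+\log\log K)$ spares, whereas independent random wiring needs $\Omega(\log N)$. The construction gives whole groups of nodes identical connections. The matching lower bound combines a second moment argument with a conditioning step that removes correlations between nodes.

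## I. Introduction

Quantum network applications consume entanglement between end nodes. In heralded protocols, two nodes produce it by each sending a photon to an intermediate station. Since a station for every pair of nodes is expensive, Gauthier, Vardoyan and Wehner [1] proposed the EGS, a hub that assigns a pool of such resources to pairs of nodes on demand. They found its capacity region and designed a Rate Control Protocol (RCP), whose constraints limit both the total demand and the demand of each node.

Sharing moves part of the cost into the switch. With $N$ nodes and $K$ resources, a single-stage switch that offers every resource to every node has $NK$ connections, or *crosspoints*. Multi-stage designs need fewer elements, but each stage adds photon loss that amplification cannot repair. It is therefore natural to ask how sparse a single stage can be.

The per-node limits of [1] make this a meaningful question. If one node could demand the whole capacity of the hub, it would need $K$ connections. A node that can keep only one resource busy might need far fewer. The difficulty is that a resource helps a pair only if it is wired to *both* nodes, and the wiring is fixed before the pairs are known.

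Here, we determine the trade-off between crosspoints and spare resources for hubs whose node limits add up to at least four times the guaranteed capacity.

### A. Results Summary

The hub has $R\ge K$ resources and must carry a total load of $K$, with load at most $b$ per node. Every pair of nodes is a potential session. Unless stated otherwise, $0<b\le K$ and $Nb\ge4K$. Logarithms are natural. Put

$$
\nu=\frac{Nb}{K},\qquad \sigma=\min\{R-K+1,\,K\},\qquad H=\log\frac{eK}{\sigma},\qquad 
\Phi=\frac{\log(\nu\sigma H)}{\sigma}+\frac{bH}{K}. \tag{1}
$$

- We construct a wiring that carries every such load with $O(K\min\{1,\sqrt\Phi\})$ connections at each node (Theorem III.1).
- We prove that every wiring that does so has $\Omega(K\min\{1,\sqrt\Phi\})$ connections per node on average (Theorem III.2). Both constants are absolute.
- For $b=1$, we deduce the optimal wiring cost with a fixed percentage of spares. For $\log N=o(K)$ we also deduce the number of spares needed to save a large constant factor (Corollary III.3). At $N=4K$ this number is $\Theta(\log\log K)$.
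- We show that installing crosspoints independently, with a common probability of at most $1/2$, needs at least $\log_2N-7$ spares to succeed half of the time (Proposition III.4).

### B. Related Work

Analyses of EGS capacity, blocking and fidelity [1]–[3] let any resource serve any pair. Koyama et al. [4] minimize the number of $2\times2$ elements in planar multi-stage networks that feed $N/2$ Bell state analyzers, obtaining $N(N-2)/4$. Their model has no spare analyzers.

The closest work concerns telephone switching. Mitchell and Wild [5], [6] study one-stage networks in which a call joins two subscribers along a common crosswire. They find the minimum number of crosspoints when there are as many crosswires as calls. This corresponds to $b=1$ and $R=K$, where the cost has order $NK$. Kilian, Kipnis and Leiserson [7] show that about $\sqrt N$ pins per chip suffice to realize all cyclic shifts of $N$ chips over shared buses. Square-root savings were thus known for prescribed families of requests. We are not aware of earlier tight bounds for arbitrary pairings with spare resources.

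Sparse connections are well understood when a request comes from a *single* node. Examples include concentrators [8], dispersers [9] and flexible service systems [10], [11]. Those constructions choose a separate set of servers for each request type, while here $N$ sets determine the options of all $\binom N2$ pairs. The lower bounds do not transfer directly either. They yield many requests confined to few servers, but such requests may involve only a few nodes and so violate the per-node limits.

Our proofs borrow several established techniques: the union bound for random concentrators [8], the use of a random set of servers in a lower bound [9], the second moment of a mixture of product measures [12], and the reduction of correlations by conditioning [13], [14].

## II. Preliminaries

We use the slotted model of [1]. The node set is $U$, with $|U|=N$, and a *session* is a pair $s=\{u,v\}$ of distinct nodes. Demands for entangled pairs arrive at the queue of $s$ at rate $\lambda_s$, in bounded numbers that are independent and identically distributed across slots. In each slot a resource serves at most one session, and session $s$ receives at most $x_s$ resources. Each allocation succeeds independently with probability $p_{\rm gen}>0$. A rate vector is *supportable* if some scheduling policy keeps the queues bounded in probability.

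### A. Connections between nodes and resources

**Definition II.1 (Wiring, Fan-out).** A *wiring* assigns to each node $u$ a set $A_u\subseteq\{1,\dots,R\}$. The *fan-out* of $u$ is $|A_u|$, and the number of crosspoints is $\sum_u|A_u|$. Session $\{u,v\}$ may use only the resources in $A_u\cap A_v$. A set $F$ of sessions *reaches* the resources in

$$\Gamma(F)=\bigcup_{\{u,v\}\in F}(A_u\cap A_v)$$

and *misses* the others.

Counting the two input ports of a heralding station separately changes the cost by at most a factor of two. The following is a standard consequence of the theory of constrained queues [15].

**Proposition II.2 (Capacity Region).** *Let $\mathcal C_A$ consist of the vectors $\boldsymbol\lambda\ge0$ such that $\lambda_s\le x_sp_{\rm gen}$ for all $s$ and $\sum_{s\in F}\lambda_s\le p_{\rm gen}|\Gamma(F)|$ for all $F$. No vector outside $\mathcal C_A$ is supportable. If $(1+\epsilon)\boldsymbol\lambda\in\mathcal C_A$ for some $\epsilon>0$, then $\boldsymbol\lambda$ is supportable.*

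The proof is in Section VI-B.

### B. Constraints

We measure rates by the *loads* $y_s=\lambda_s/p_{\rm gen}$. We assume $x_s\ge b$, so that the session caps do not restrict the loads below.

**Definition II.3 (Admissible Load, Adequate Wiring).** A load $\mathbf y\ge0$ is *admissible* if

$$\sum_sy_s\le K,\qquad \sum_{s\ni u}y_s\le b\quad\forall u. \tag{2}$$

A wiring is *adequate* if $\sum_{s\in F}y_s\le|\Gamma(F)|$ for every admissible $\mathbf y$ and every $F$. We write $d^*$ for the least mean fan-out of an adequate wiring.

The inequalities (2) are the hub and node constraints of the RCP, with $\lambda_{\rm EGS}=Kp_{\rm gen}$ and $\lambda_u=bp_{\rm gen}$. By Proposition II.2, an adequate wiring supports every rate vector that satisfies them strictly, just as a fully connected EGS with $K$ resources does.

Let $k=\lceil K/b\rceil$. Placing load $K/k$ on each of $k$ disjoint sessions is admissible. Every adequate wiring therefore has the following property:

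$$\text{any }k\text{ pairwise disjoint sessions reach at least }K\text{ resources.} \tag{3}$$

## III. Grouped Wiring Algorithm

We assume $R\ge K\ge1$, $0<b\le K$ and $\nu\ge4$, and use the notation (1).

> **Algorithm 1: Grouped Wiring**
>
> 1. If $32\sqrt\Phi\ge1$, connect every node to the same $K$ resources and stop.
> 2. Select $K+\sigma-1$ resources and leave any others unconnected.
> 3. Set $g=\lceil K/(b\sigma H)\rceil$. Divide the nodes into $n=\lceil N/g\rceil$ groups of size at most $g$.
> 4. Independently for each group and each selected resource, connect the entire group to the resource with probability $\rho=8\sqrt\Phi$.

**Theorem III.1 (Achievability).** *With probability at least $1/2$, Algorithm 1 returns an adequate wiring in which every fan-out is at most $K\min\{1,32\sqrt\Phi\}$.*

The proof is in Section VI-C.

### A. Derivation

The following informal calculation, for $b=1$ and $R<2K$, explains the group size. A wiring fails if $K$ disjoint sessions miss $\sigma$ resources. A session reaches a given resource with probability about $\rho^2$.

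With $n$ groups, an adversary has about $n^2$ choices for each pair of groups it activates. A union bound over these choices asks for $\rho^2\sigma\gtrsim\log n$, which favors few groups. However, a full load can be placed on only $n/\nu$ pairs of groups. These miss about $Re^{-\rho^2n/\nu}$ resources, which asks for $\rho^2n/\nu\gtrsim H$ and favors many groups. The choice $n\approx\nu\sigma H$ meets both requirements.

### B. Optimality

**Theorem III.2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. If $0<b\le K$ and $Nb\ge4K$, every wiring satisfying (3) has mean fan-out at least $cK\min\{1,\sqrt\Phi\}$. Consequently,*

$$d^*=\Theta\big(K\min\{1,\sqrt\Phi\}\big).$$

The proof is in Section VI-D. The wiring need not be regular or symmetric.

**Corollary III.3.** *Let $b=1$.*

1. *For $N\ge4K$,*
$$d^*=\Theta\left(K\min\left\{1,\sqrt{\frac{\log(N/K)+\log\sigma+\log\log(eK)}{\sigma}}\right\}\right).$$
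2. *Fix $\epsilon\in(0,1]$. For $R\ge(1+\epsilon)K$ and $N\ge2K$, we have $d^*=\Theta(\min\{K,\sqrt{K\log N}\})$, with constants depending only on $\epsilon$.*
3. *Fix $\eta\in(0,c)$. Let $K\to\infty$ with $N\ge4K$ and $\log N=o(K)$. The least number of spares $R-K$ for which $d^*\le\eta K$ is $\Theta(\log(N/K)+\log\log K)$, with constants depending only on $\eta$.*

Part 2 includes the case $N=2K$ of [5]. There, a fixed percentage of spares lowers the number of crosspoints from $\Theta(N^2)$ to $\Theta(N^{3/2}\sqrt{\log N})$. Further spares gain at most a constant factor.

The next result shows that the grouping in Algorithm 1 cannot be omitted.

**Proposition III.4 (Independent Wiring).** *Let $\nu\ge4$, and install each crosspoint independently with probability $\rho\le1/2$. The wiring is adequate with probability at most $4\sqrt{2^{R-K+1}/N}$.*

The corollary and the proposition are proved in Section VI-E.

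## IV. Case Study

The constants above are not optimized. A direct calculation shows what spares can save at a finite size. Take $N=4000$, $K=1000$ and $b=1$.

Suppose first that $R=1000$. If some resource is disconnected from $1000$ nodes, pairing them with $1000$ other nodes contradicts (3). Every adequate wiring therefore has at least $3{,}001{,}000$ crosspoints.

Now take $R=1200$ and install each crosspoint independently with probability $0.3$. Grouping is unnecessary with this many spares. If a set of sessions has a maximal disjoint subfamily of size $m$, its admissible load is at most $\min\{2m,K\}$. It thus suffices that any $m\le500$ disjoint sessions reach at least $2m$ resources. For a given $m$, this fails with probability at most

$$\left(\frac{eN^2}{2m}\right)^m\binom{1200}{2m}e^{-0.09\,m(1200-2m)}.$$

For $m\le250$, bound the binomial coefficient by $1200^{2m}$. The logarithm of the expression is then at most $m(16.9+14.2-63)$. For $250<m\le500$, bound the coefficient by $2^{1200}$, which gives at most $m(11.4+3.4-18)$. The total failure probability is below $\sum_{m\ge1}e^{-3m}<0.06$.

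The number of crosspoints has mean $1{,}440{,}000$ and variance $1{,}008{,}000$. By Chebyshev's inequality, with probability above $0.9$ the wiring is adequate and has at most $1{,}450{,}000$ crosspoints. Here 20% more resources remove over half of the crosspoints of the best design without spares.

## V. Discussion

The per-node limits used for rate control also govern how much switching hardware an EGS needs. Once they are enforced, spare resources can replace most crosspoints of a large hub whenever $\Phi$ is small, and the feasible set of the rate allocation problem stays the same. Our results concern this feasible set. They do not address delay or the dynamics of a particular controller.

The bounds are scaling laws, and promise no savings for hubs with a handful of resources. They count crosspoints in a single stage and assume a common success probability. If the session caps satisfy $x_s<b$, or only some pairs can become sessions, the construction still works but the lower bound need not apply.

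Open questions include the leading constants, an explicit deterministic construction of optimal order, and the trade-off with few spares when $\nu<4$. Sessions with three or more nodes, as in GHZ state generation, are a further natural extension.

## VI. Proofs

### A. Outline

We first verify the capacity region and analyze Algorithm 1. For the lower bound, we show that (3) forces certain graphs of sessions to have small fractional vertex covers (Lemma VI.1). We turn this into a second moment inequality (Lemma VI.2). Applying the inequality directly gives the term $\log(\nu\sigma)$ in $\Phi$, and applying it after conditioning gives the term $\log H$. A random set of disjoint sessions gives the term $bH/K$.

### B. Proof of Proposition II.2

In one slot, the sessions of $F$ receive at most $|\Gamma(F)|$ resources, and session $s$ receives at most $x_s$. If one of the inequalities defining $\mathcal C_A$ fails, the corresponding backlog grows linearly, by the strong law of large numbers.

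Conversely, let $(1+\epsilon)\boldsymbol\lambda\in\mathcal C_A$. By the max-flow min-cut theorem there are numbers $f_{sr}\ge0$, supported on $r\in\Gamma(\{s\})$, such that

$$\sum_rf_{sr}=(1+\epsilon)\lambda_s/p_{\rm gen}\le x_s,\qquad \sum_sf_{sr}\le1.$$

The polytope defined by these two families of upper bounds is integral, since its constraint matrix is the incidence matrix of a bipartite graph. So $f$ is the mean of a random feasible schedule. Draw this schedule independently in each slot, leaving a resource idle if its session has no demand for it. Every queue with $\lambda_s>0$ has bounded increments, and has drift $-\epsilon\lambda_s$ once its length is at least $x_s$. Foster's criterion shows that it is bounded in probability. ∎

### C. Proof of Theorem III.1

The claim is immediate if the algorithm stops at step 1. Otherwise $\rho<1$. We ignore the unconnected resources, so that $R=K+\sigma-1<2K$. Note that $H\ge1$ and $\nu\sigma H\ge4$.

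The sessions that touch a given group have total load at most $B:=gb\le b+K/(\sigma H)$. Hence $BH/K\le\Phi$. Also $n\le\nu\sigma H+1$, so $2n\le(\nu\sigma H)^2$. Since $\rho^2=64\Phi$,

$$\rho^2\ge64BH/K,\qquad \rho^2\sigma\ge32\log(2n). \tag{4}$$

**Reduction to groups.** A *link* is a set of one or two groups. It reaches the resources connected to all of its groups. We claim that the wiring is adequate provided that, for every $m\ge1$,

$$\text{any }m\text{ disjoint links together reach at least }\min\{2Bm,K\}\text{ resources.} \tag{5}$$

Each session defines a link, consisting of the groups of its nodes. Given a nonempty set $F$ of sessions, take a maximal disjoint family among their links, and let $m$ be its size. Every session of $F$ touches one of the at most $2m$ groups in this family. An admissible load on $F$ is therefore at most $\min\{2Bm,K\}$, which is at most $|\Gamma(F)|$ by (5).

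**One family of links.** Fix $m$ disjoint links and put $\beta=m\rho^2$. Each link reaches a given resource with probability at least $\rho^2$, independently of the other links. So the resources are missed independently, each with probability at most $e^{-\beta}$. We show that the family violates (5) with probability at most $e^{-\beta\sigma/16}$.

*Case 1: $\beta\le1$.* The number of resources reached has mean $\mu\ge R\beta/2\ge32Bm$, by (4). By the Chernoff bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-\beta\sigma/16}$.

*Case 2: $\beta>1$.* Let $M$ be the number of resources missed. A violation implies $M\ge\tau:=\max\{\sigma,R-2Bm\}$. We have

$$\mathbb Ee^{\beta M/2}\le\big(1+e^{-\beta}(e^{\beta/2}-1)\big)^R\le\exp\big(\tfrac\beta2Re^{-\beta/2}\big).$$

Markov's inequality gives

$$\mathbb P(M\ge\tau)\le\exp\big(-\tfrac\beta2(\tau-Re^{-\beta/2})\big),$$

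so it suffices to show $Re^{-\beta/2}\le7\tau/8$. If $2Bm\le R/4$, this follows from $\tau\ge3R/4$ and $e^{-1/2}<21/32$. Otherwise $m>K/(8B)$, so $\beta>8H$ by (4). Then $Re^{-\beta/2}\le2Ke^{-H}=2\sigma/e\le7\tau/8$.

**Union bound.** There are at most $n^{2m}$ families of $m$ links. By (4), property (5) fails with probability at most

$$\sum_{m\ge1}n^{2m}(2n)^{-2m}=\tfrac13.$$

The fan-out of each group is binomial with mean $\rho R\ge\rho^2\sigma\ge32\log(2n)$. Some fan-out exceeds $2\rho R$ with probability at most $ne^{-\rho R/3}<1/6$. Since $2\rho R\le32K\sqrt\Phi$, the theorem follows. ∎

### D. Proof of Theorem III.2

Fix a wiring satisfying (3). Inside expectations, $u,v,v'$ denote independent uniformly random nodes. Set $\delta=10^{-3}$.

We use a standard fact [16, Ch. 2]. If the largest matching of a graph has size $j$, there are vertex weights in $[0,1]$, of total at most $3j/2$, that sum to at least $1$ on every edge. This follows from linear programming duality, because some maximum fractional matching consists of disjoint edges of weight $1$ and odd cycles with edge weights $1/2$.

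**Lemma VI.1.** *For every set $T$ of fewer than $K$ resources there is $z:U\to[0,1]$ such that $\mathbb Ez_u\le3/(2\nu)\le3/8$, and $z_u+z_v\ge1$ whenever $A_u\cap A_v\subseteq T$. The case $u=v$ is included.*

*Proof.* Join distinct nodes $u,v$ if $A_u\cap A_v\subseteq T$. By (3), every matching in this graph has size at most $k-1<K/b$. The fact above gives weights of total at most $3K/(2b)=3N/(2\nu)$.

If $A_u\subseteq T$, then $u$ is adjacent to all other nodes. Were $z_u<1/2$, the total weight would be at least $z_u+(N-1)(1-z_u)\ge N/2$, a contradiction. ∎

**Lemma VI.2.** *For each resource $r$, let $w_r\ge0$ and $\phi_r:U\to[-1,1]$. Let $T$ contain each $r$ independently with probability $1/(1+w_r)$. Define*

$$L=\sum_rw_r\big(\mathbb E|\phi_r(u)|\big)^2,\qquad Y=\sum_rw_r\,\phi_r(u)^2\phi_r(v)\phi_r(v').$$

*Suppose that, for some set $U_0$ of at most $\delta N$ nodes:*

- *(a) $\phi_r(u)=1$ whenever $w_r>0$, $u\notin U_0$ and $r\in A_u$;*
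- *(b) $w_r\phi_r(u)\ge-1$ for all $r$ and $u$;*
- *(c) $\mathbb P(|T|\ge K-L/\delta)\le\delta$.*

*Then $e^{L/\delta}\,\mathbb E|Y|\ge\nu/200$.*

*Proof.* Take $T$ independent of $u,v,v'$. Call $(u,v)$ *good* if $u,v\notin U_0$ and

$$\sum_rw_r|\phi_r(u)\phi_r(v)|\le L/\delta.$$

The sum has mean $L$, so a pair is good with probability at least $1-3\delta$.

Put $\xi_r=w_r$ if $r\in T$, and $\xi_r=-1$ otherwise. These variables are independent, with $\mathbb E\xi_r=0$ and $\mathbb E\xi_r^2=w_r$. Define

$$\Lambda(u,v)=\mathbf 1\{(u,v)\text{ good}\}\prod_r\big(1+\xi_r\phi_r(u)\phi_r(v)\big),\qquad \Delta(u)=\mathbb E_v\Lambda(u,v).$$

The function $\Lambda$ is symmetric. Each factor is nonnegative, by (b) and $|\phi_r|\le1$. If $r\in(A_u\cap A_v)\setminus T$, then $w_r>0$, and by (a) the factor for $r$ vanishes on a good pair. Thus $\Lambda(u,v)>0$ implies $A_u\cap A_v\subseteq T$. We bound $\mathbb E(\Delta(u)-1)^2$ from both sides.

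*From below.* Given $u,v$, let $T'$ contain each $r$ independently with probability

$$\frac{1+w_r\phi_r(u)\phi_r(v)}{1+w_r}.$$

The product in $\Lambda$ is the density of the law of $T'$ with respect to that of $T$. Coupling the two sets monotonically in each coordinate gives $\mathbb E|T'\setminus T|\le L$. By Markov's inequality and (c), $\mathbb P(|T'|\ge K)\le2\delta$. Therefore

$$\mathbb E\big[\Lambda(u,v)\mathbf 1\{|T|<K\}\big]=\mathbb P\big((u,v)\text{ good},\ |T'|<K\big)\ge1-5\delta.$$

When $|T|<K$, take $z$ from Lemma VI.1. Otherwise put $z=0$. By symmetry,

$$2\,\mathbb E[z_u\Delta(u)]=\mathbb E[(z_u+z_v)\Lambda(u,v)]\ge1-5\delta.$$

Hence $\mathbb E[z_u(\Delta(u)-1)]\ge0.4975-0.375=0.1225$. Since $\mathbb Ez_u^2\le3/(2\nu)$, the Cauchy–Schwarz inequality yields

$$\mathbb E(\Delta(u)-1)^2\ge\tfrac23(0.1225)^2\,\nu\ge\nu/100. \tag{6}$$

*From above.* If $(u,v)$ and $(u,v')$ are both good, then $|Y|\le L/\delta$, and

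$$\mathbb E_T[\Lambda(u,v)\Lambda(u,v')]=\prod_r\big(1+w_r\phi_r(u)^2\phi_r(v)\phi_r(v')\big)\le e^Y\le1+e^{L/\delta}|Y|.$$

Let $h(u)=\mathbb P_v((u,v)\text{ good})$. Then $\mathbb E_T\Delta(u)=h(u)$, and $\mathbb E\Delta(u)^2\le\mathbb Eh(u)^2+e^{L/\delta}\mathbb E|Y|$. It follows that

$$\mathbb E(\Delta(u)-1)^2\le\mathbb E(1-h(u))^2+e^{L/\delta}\mathbb E|Y|\le3\delta+e^{L/\delta}\mathbb E|Y|.$$

Since $3\delta\le\nu/200$, comparison with (6) proves the lemma. ∎

We now prove the theorem. Write the mean fan-out as $\gamma K$, where $\gamma>0$ by (3). We may assume $\gamma\le10^{-6}$, and must show $\Phi\le C\gamma^2$. Here $C$ denotes an absolute constant that may change from line to line. Put $\ell=\gamma^2\sigma$.

Let $a_u(r)=\mathbf 1\{r\in A_u\}$ and $\rho_r=\mathbb Ea_u(r)$, so that $\sum_r\rho_r=\gamma K$. Call $r$ *light* if $\rho_r\le2\gamma$. At most $K/2$ resources are not light, so the set $Z_0$ of light resources has size at least $K/2$. Whenever $w_r=0$ we take $\phi_r=0$.

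**Weights for few spares.** Suppose $\sigma\le K/256$, so that $R=K+\sigma-1$. For $Z\subseteq Z_0$ with $|Z|\ge32\sigma$, define

$$w_r=w\ \ (r\in Z),\qquad w_r=0\ \ (r\notin Z),\qquad \frac{w}{1+w}=\frac{16\sigma}{|Z|}. \tag{7}$$

Then $w\le1$, which gives (b), and $w|Z|\le32\sigma$. Let $W$ be the complement of $T$. Its size is binomial with mean $16\sigma$, so

$$\mathbb P(|T|\ge K-\sigma)=\mathbb P(|W|\le2\sigma-1)\le2^{2\sigma-1}\,\mathbb E2^{-|W|}\le\tfrac12(4e^{-8})^\sigma<\delta.$$

Thus (c) holds whenever $L\le\delta\sigma$.

**Step 1: $\log(\nu\sigma)\le C\ell$.** Take $U_0=\emptyset$. For resources of positive weight, all of which will have $\rho_r\le1/2$, use

$$\phi_r(u)=\frac{a_u(r)-\rho_r}{1-\rho_r}.$$

These functions satisfy (a), and

$$-2\rho_r\le\phi_r\le1,\qquad \mathbb E|\phi_r|=2\rho_r,\qquad \mathbb E\phi_r^2\le2\rho_r.$$

If $\sigma\le K/256$, use (7) with $Z=Z_0$. Then $L\le512\ell\le\delta\sigma$ and $\mathbb E|Y|\le4\gamma L$.

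If $\sigma>K/256$, discard the resources with $\rho_r=0$ for this step. This does not affect (3). Put $\theta=2\gamma/\delta$. Set $w_r=\theta/\rho_r$ if $\rho_r\le\theta$, and $w_r=0$ otherwise. Then $w_r\phi_r\ge-2\theta\ge-1$, which is (b). Moreover,

$$\mathbb E|T|\le\sum_r\frac{\rho_r}{\theta}=\frac{\delta K}{2},\qquad L\le4\theta\gamma K=\frac{8\gamma^2K}{\delta}\le\frac{\delta K}{2}.$$

Markov's inequality gives (c). Finally, $\mathbb E|Y|\le2\theta L=4\gamma L/\delta$.

In both cases $L\le C\ell$ and $\mathbb E|Y|\le4\gamma e^{L/\delta}$. Lemma VI.2 gives

$$e^{2L/\delta}\ge\frac{\nu}{800\gamma}\ge\frac{\nu}{\sqrt\gamma}=\nu\left(\frac\sigma\ell\right)^{1/4}.$$

Taking logarithms and using $\log\ell\le\ell$, we obtain

$$\log(\nu\sigma)\le8L/\delta+\ell\le C\ell. \tag{8}$$

In particular, $\ell$ is bounded below by a positive absolute constant.

**Step 2: $\log H\le C\ell$.** If $\sigma>K/256$, then $H<7$ and (8) suffices. Assume $\sigma\le K/256$, and set

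$$t=\left\lfloor\log_2\frac{K}{128\sigma}\right\rfloor\ge1.$$

We first find a set of resources on which the connections of typical nodes are nearly uncorrelated. For a nonempty set $Z$, let $\operatorname{Var}_Z$ and $\operatorname{Cov}_Z$ refer to a uniformly random resource in $Z$, and put

$$Q(Z)=\mathbb E_{v,v'}\operatorname{Cov}_Z(a_v,a_{v'})^2.$$

For a partition $\mathcal P$ of $Z_0$, define

$$V(\mathcal P)=\sum_{Z\in\mathcal P}\frac{|Z|}{|Z_0|}\,\mathbb E_v\operatorname{Var}_Z(a_v)\in[0,\tfrac14],\qquad \overline Q(\mathcal P)=\sum_{Z\in\mathcal P}\frac{|Z|}{|Z_0|}\,Q(Z).$$

Split a cell $Z$ according to the value of $a_{v'}$. By the law of total variance, the average variance of $a_v$ on that cell drops by

$$\frac{\operatorname{Cov}_Z(a_v,a_{v'})^2}{\operatorname{Var}_Z(a_{v'})}\ge4\operatorname{Cov}_Z(a_v,a_{v'})^2.$$

If $a_{v'}$ is constant on $Z$, the drop and the covariance are both zero. Averaging over $v'$, we find a node such that splitting every cell by its connections lowers $V$ by at least $4\overline Q$.

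Start from $\{Z_0\}$ and do this $t$ times. The total drop is at most $1/4$. Hence one of the partitions encountered has at most $2^t$ cells and satisfies $\overline Q\le1/(16t)$. In this partition, the cells with $Q(Z)>1/(8t)$ hold less than half of $Z_0$. The same is true of the cells smaller than $2^{-t-1}|Z_0|$. Some cell $Z$ therefore satisfies

$$|Z|\ge2^{-t-2}K\ge32\sigma,\qquad Q(Z)\le\frac1{8t}. \tag{9}$$

Use the weights (7) for this cell. Let $f_u=|A_u\cap Z|/|Z|$ and $U_0=\{u:f_u>1/2\}$. Since the resources of $Z$ are light, $\mathbb Ef_u\le2\gamma$, and so $|U_0|\le4\gamma N\le\delta N$. For $r\in Z$ define

$$\phi_r(u)=\frac{a_u(r)-f_u}{1-f_u}\quad(u\notin U_0),\qquad \phi_r(u)=0\quad(u\in U_0).$$

These functions take values in $[-1,1]$ and satisfy (a). From $|\phi_r(u)|\le a_u(r)+2f_u$ we get $\mathbb E|\phi_r|\le6\gamma$. Thus $L\le1152\ell\le\delta\sigma$, and Lemma VI.2 applies.

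For $v,v'\notin U_0$,

$$\sum_{r\in Z}\phi_r(v)\phi_r(v')=\frac{|Z|\operatorname{Cov}_Z(a_v,a_{v'})}{(1-f_v)(1-f_{v'})},$$

and the denominator is at least $1/4$. The sum is zero for other $v,v'$. By independence of $u,v,v'$ and (9),

$$
\begin{aligned}
\mathbb EY^2&=w^2\sum_{r,r'\in Z}\mathbb E\big[\phi_r(u)^2\phi_{r'}(u)^2\big]\big(\mathbb E[\phi_r(v)\phi_{r'}(v)]\big)^2\\
&\le w^2\sum_{r,r'\in Z}\big(\mathbb E[\phi_r(v)\phi_{r'}(v)]\big)^2\\
&=w^2\,\mathbb E\Big(\sum_{r\in Z}\phi_r(v)\phi_r(v')\Big)^2\\
&\le16w^2|Z|^2Q(Z)\le2048\,\sigma^2/t.
\end{aligned}
$$

Hence $\mathbb E|Y|\le46\sigma/\sqrt t$. Lemma VI.2 and $\nu\ge4$ give $\sqrt t\le2300\,\sigma e^{L/\delta}$. By (8), $\log t\le C\ell$. Since $H\le1+(t+8)\log2\le8t$, we conclude that

$$\log H\le C\ell. \tag{10}$$

**Step 3: $bH/K\le80\gamma^2$.** Choose $k$ disjoint sessions one after another, each uniformly among the pairs of unused nodes. Since $N\ge4$ and $N>4(k-1)$, more than $N/2\ge2$ nodes are unused before each choice. Conditionally on the earlier choices, a session therefore reaches $r$ with probability at most $4\rho_r^2$. By (3),

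$$K\le\sum_r\min\{1,4k\rho_r^2\}\le2\sqrt k\sum_r\rho_r=2\sqrt k\,\gamma K.$$

So $k\gamma^2\ge1/4$. If $\sigma=K$, this already gives $H=1\le4k\gamma^2$.

If $\sigma<K$, then (3) says that fewer than $\sigma$ resources are missed. Each light resource is missed with probability at least $(1-16\gamma^2)^k\ge e^{-32k\gamma^2}$. Thus $\sigma\ge(K/2)e^{-32k\gamma^2}$, and

$$H\le32k\gamma^2+2\le40k\gamma^2.$$

In both cases the claim follows from $k\le2K/b$.

Combining (8), (10) and Step 3 gives $\Phi\le C\gamma^2$, which is the lower bound. Theorem III.1 supplies the matching upper bound on $d^*$. ∎

### E. Proofs of Corollary III.3 and Proposition III.4

*Proof of Corollary III.3.* The function $\sigma\log(eK/\sigma)$ increases on $[1,K]$, so

$$\log(eK)\le\sigma H\le K.$$

For $b=1$, the second term of $\Phi$ is therefore at most $1/\sigma$, which is smaller than the first. Moreover,

$$\nu\sigma H\le\nu\sigma\log(eK)\le(\nu\sigma H)^2.$$

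Part 1 now follows from Theorem III.2.

For part 2, first let $N\ge4K$. Then $\epsilon K\le\sigma\le K$ and $\max\{4,\epsilon N\}\le\nu\sigma H\le N$. Hence $\Phi=\Theta((\log N)/K)$, as required.

Now let $2K\le N<4K$. For the upper bound, apply Theorem III.1 with $4K$ nodes and delete the surplus nodes. For the lower bound, a wiring adequate for $K\ge2$ is adequate for $K'=\lfloor K/2\rfloor$. The previous case applies to $K'$, since $N\ge4K'$ and $R\ge2K'$. If $K=1$, then $d^*=1$.

For part 3, put $J=\log(\nu\log(eK))$. Then $J\to\infty$ and $J\le\log N=o(K)$. Since $\eta<c$, the inequality $d^*\le\eta K$ forces $\Phi\le(\eta/c)^2$. As $\Phi\ge J/\sigma$, it forces $\sigma\ge(c/\eta)^2J$. Conversely, let $C_\eta$ be a sufficiently large constant. For large $K$, the choice $\sigma=\lceil C_\eta J\rceil$ is at most $K$, and part 1 gives $d^*\le\eta K$. ∎

*Proof of Proposition III.4.* Fix a set $W$ of $R-K+1$ resources, and let $T$ be its complement. The patterns $A_u\cap W$ are $N$ independent samples from a product distribution $\mu$. Let $\hat\mu$ be their empirical distribution. Since $\rho\le1/2$, two random sets with law $\mu$ can be coupled, coordinate by coordinate, so that they are always disjoint.

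Suppose the wiring is adequate, and take $z$ from Lemma VI.1. For $P\subseteq W$, let $\bar z(P)$ be the least value of $z_u$ among nodes with pattern $P$, or $1$ if there is no such node. Then $\bar z(P)+\bar z(P')\ge1$ for disjoint $P,P'$. The coupling gives $\mathbb E_\mu\bar z\ge1/2$, while $\mathbb E_{\hat\mu}\bar z\le3/8$. So the total variation distance between $\mu$ and $\hat\mu$ is at least $1/8$.

The expected value of this distance is at most

$$\frac12\sum_{P\subseteq W}\sqrt{\mu(P)/N}\le\frac12\sqrt{2^{|W|}/N}.$$

Markov's inequality completes the proof. ∎
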